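# A Short Proof of the Spectral Bounds on Gossip Averaging Time, with a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boyd, Ghosh, Prabhakar and Shah bound the $\epsilon$-averaging time of asynchronous pairwise gossip in terms of the second eigenvalue $\lambda$ of the mean update matrix. In units of $1/\log\lambda^{-1}$, their theorem places it between $0.5\log\epsilon^{-1}$ and $3\log\epsilon^{-1}$. We give a proof in which each direction takes one displayed line. The upper bound, which must be rounded up to an integer, follows from the usual argument. The lower bound follows from the mean of one inner product, and comes out as $\log(2\epsilon-\epsilon^2)^{-1}$ for every $0<\epsilon<1$. This is stronger than what the original argument yields, and it implies the stated lower bound for $\epsilon\le(3-\sqrt5)/2\approx0.38$.

Some restriction on $\epsilon$ is necessary: a five-node network violates the stated lower bound for every $\epsilon>7/12$. Between these two thresholds we do not decide whether the constant $0.5$ is valid.

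## I. INTRODUCTION

In a gossip algorithm for averaging, randomly chosen pairs of neighboring nodes replace their values by their mean. Such algorithms suit sensor and peer-to-peer networks because they need no coordinator. The basic question is how many exchanges bring the values close to the global average.

The main theorem of [BGPS05] answers this question on an arbitrary network in terms of one eigenvalue. Its upper bound reduces to a brief calculation. Its lower bound takes a detour: the mean of the error vector is turned into an estimate of the second moment, which is then turned into a tail estimate. We show that the detour can be removed, and that doing so strengthens the conclusion.

### A. Problem Formulation and Definitions

The model is that of [BGPS05]. A connected graph has $n\ge2$ nodes, whose initial values form a vector $x(0)$ with mean $x_{\rm ave}$. We write $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm.

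- **Algorithm $\mathcal A(P)$.** Let $P$ be a stochastic matrix supported on the edges, with self-loops allowed. As in [BGPS05], we assume throughout that its eigenvalue $1$ is simple and that its other eigenvalues have modulus less than $1$. In each time slot, independently, the pair $(i,j)$ is drawn with probability $P_{ij}/n$. Then $x(k)=W(k)x(k-1)$, where $W(k)$ equals
$$W_{ij}=I-\tfrac12(e_i-e_j)(e_i-e_j)^T.$$

- **Mean update.** With $D$ diagonal and $D_{ii}=\sum_j(P_{ij}+P_{ji})$, put
$$W=E[W(k)]=I-\frac{D}{2n}+\frac{P+P^T}{2n}.$$
This matrix is symmetric and stochastic. Its second largest eigenvalue $\lambda=\lambda_2(W)$ is its largest eigenvalue on $\mathbf 1^\perp$. The assumptions on $P$ give $0<\lambda<1$.¹

*Definition 1:* For $0<\epsilon<1$, the $\epsilon$-averaging time is
$$T_{\rm ave}(\epsilon,P)=\sup_{x(0)\ne0}\ \inf\left\{k:\ \Pr\left(\frac{\|x(k)-x_{\rm ave}\mathbf 1\|}{\|x(0)\|}\ge\epsilon\right)\le\epsilon\right\}.\tag{1}$$

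¹ This only ensures that the bounds below are well defined. If $\lambda=1$, an eigenvector $v\perp\mathbf 1$ has $\sum P_{ij}(v_i-v_j)^2=0$, so $Pv=v$, which is excluded. Also, $W$ is positive semidefinite with trace $n-1+\operatorname{tr}(P)/n$. So $\lambda=0$ would force $n=2$ and $\operatorname{tr}P=0$, and $P$ would have the eigenvalue $-1$.

### B. Previous Results

Theorem 3 of [BGPS05] (see [BGPS06] for the journal version) states that
$$\frac{0.5\log\epsilon^{-1}}{\log\lambda^{-1}}\ \le\ T_{\rm ave}(\epsilon,P)\ \le\ \frac{3\log\epsilon^{-1}}{\log\lambda^{-1}}.\tag{2}$$

The upper bound is proved there by contraction in mean square and Markov's inequality. That proof covers every integer $k$ at least as large as the right side, so the bound is to be read with a ceiling. The same contraction appears for the randomized Kaczmarz method [SV09] and the averaging process [AL12]. The tail bound is extended to more general projections in [BDTV10] and [LR16]. We use this standard argument and claim no novelty for it.

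The simplest earlier argument we know for the lower bound on (1) is the one in [BGPS05]. It has four steps, in which $y(k)=x(k)-x_{\rm ave}\mathbf 1$.

1. Start from a combination of the first two eigenvectors of $W$, and compute $E[y(k)]$.
2. Apply Jensen's inequality in each coordinate to get $E\|y(k)\|^2\ge\lambda^{2k}/2$.
3. Prove a reverse Markov inequality for bounded random variables.
4. Apply it to $\|y(k)\|^2\le1/2$.

For $\epsilon^2<1/2$, these steps give
$$\Pr(\|y(k)\|\ge\epsilon)\ge\frac{\lambda^{2k}-2\epsilon^2}{1-2\epsilon^2}.$$
The right side exceeds $\epsilon$ only when $\lambda^{2k}>\epsilon+2\epsilon^2-2\epsilon^3$, whereas (2) calls for this whenever $\lambda^{2k}>\epsilon$. The argument therefore establishes the slightly weaker bound
$$T_{\rm ave}(\epsilon,P)\ge\frac{0.5\log(\epsilon+2\epsilon^2-2\epsilon^3)^{-1}}{\log\lambda^{-1}},\qquad\epsilon^2<\tfrac12.\tag{3}$$

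For uniformly chosen edges, [MSW22, Theorem 3] gives two-sided estimates of the mean square error, rather than of the probability in (1).

The ingredients of our lower bound are known. The geometric decay of the mean along an eigenvector is equation (28) of [BGPS05], and is also the subject of [Ste20] for the Kaczmarz method. Testing against an eigenvector is the classical way to bound a mixing time from below [LP17, Chapter 12]. The truncation we use is the one behind the reverse Markov inequality. The simplification consists in applying it to a linear statistic whose mean is known exactly.

### C. Our Results

*Theorem 1:* For every $P$ as in Section I-A and every $0<\epsilon<1$,
$$T_{\rm ave}(\epsilon,P)\le\left\lceil\frac{3\log\epsilon^{-1}}{\log\lambda^{-1}}\right\rceil,\tag{4}$$
$$T_{\rm ave}(\epsilon,P)\ge\frac{\log(2\epsilon-\epsilon^2)^{-1}}{\log\lambda^{-1}}.\tag{5}$$

Section II contains the proof. Its lower half uses no second moment, no Jensen inequality and no auxiliary lemma. The bound (5) strictly improves (3), implies the lower bound in (2) for $\epsilon\le(3-\sqrt5)/2$, and is asymptotically twice that bound as $\epsilon\to0$.

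Section III, which the proof does not use, explains why Theorem 1 is worded differently from (2). The ceiling cannot be dropped for any $\epsilon$, and the lower bound in (2) is false for every $\epsilon>7/12$. For $(3-\sqrt5)/2<\epsilon\le7/12$ we prove (5), but we neither prove nor refute the constant $0.5$.

## II. PROOF OF THEOREM 1

The matrix $W_{ij}$ is the orthogonal projection onto $\{x:x_i=x_j\}$. Hence it fixes $\mathbf 1$, preserves $\mathbf 1^\perp$, and satisfies $x^TW_{ij}x=\|W_{ij}x\|^2\le\|x\|^2$.

Subtracting $x_{\rm ave}\mathbf 1$ from a nonconstant $x(0)$ keeps the numerator in (1) and does not increase the denominator. So we need only consider unit vectors $x(0)\perp\mathbf 1$. For these, the probability in (1) is
$$q_k=\Pr(\|x(k)\|\ge\epsilon).$$

### A. Upper Bound

Since $x(k)\perp\mathbf 1$,
$$E\big[\|x(k+1)\|^2\mid x(k)\big]=x(k)^TWx(k)\le\lambda\|x(k)\|^2.$$
Thus $\epsilon^2q_k\le E\|x(k)\|^2\le\lambda^k$. So $q_k\le\epsilon$ once $\lambda^k\le\epsilon^3$, which proves (4).

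### B. Lower Bound

Let $x(0)=v\perp\mathbf 1$ be a unit vector with $Wv=\lambda v$. By independence, $E[x(k)]=W^kv=\lambda^kv$. Since $v^Tx(k)\le\|x(k)\|\le1$,
$$\lambda^k=E[v^Tx(k)]\le1\cdot q_k+\epsilon\,(1-q_k).$$
At the first $k$ with $q_k\le\epsilon$, the right side is at most $2\epsilon-\epsilon^2$. This $k$ is at most $T_{\rm ave}(\epsilon,P)$, which proves (5). ∎

*Corollary 1:* The bound (5) is strictly larger than (3). If $0<\epsilon\le(3-\sqrt5)/2$, then
$$T_{\rm ave}(\epsilon,P)\ge\frac{0.5\log\epsilon^{-1}}{\log\lambda^{-1}}.$$

*Proof:* The first claim follows from
$$(\epsilon+2\epsilon^2-2\epsilon^3)-(2\epsilon-\epsilon^2)^2=\epsilon(1-\epsilon)(1-\epsilon+\epsilon^2)>0.$$
For the second, put $r=\sqrt\epsilon$. Then $\sqrt\epsilon-(2\epsilon-\epsilon^2)=r(1-r)(1-r-r^2)$, which is nonnegative for $r\le(\sqrt5-1)/2$. ∎

The proof of Theorem 1 applies unchanged to any i.i.d. orthogonal projections that fix $\mathbf 1$ and have $0<\lambda<1$. Averaging over random matchings or along random paths are examples.

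## III. EXAMPLES

We now test the bounds on two networks.

### A. Two Nodes

Let $n=2$, $P_{12}=P_{21}=p$ and $P_{11}=P_{22}=1-p$, with $0<p<1$. On $\mathbf 1^\perp$, each update is zero with probability $p$ and the identity otherwise. Hence $\lambda=1-p$, $q_k=\lambda^k$, and
$$T_{\rm ave}(\epsilon,P)=\left\lceil\frac{\log\epsilon^{-1}}{\log\lambda^{-1}}\right\rceil.$$

**Implication.** If $\lambda<\epsilon^3$, the averaging time is $1$ while the right side of (2) is less than $1$. So the ceiling in (4) is needed. Taking $\lambda=\epsilon$ shows that the numerator in (5) cannot be raised above $\log\epsilon^{-1}$. That numerator is therefore within $\log2$ of the best possible.

### B. Two Cliques

Take disjoint cliques $S$ and $S'$ of sizes $\ell\ge2$ and $m\ge3$, so that $n=\ell+m$. Join them by one edge $\{a,b\}$, the *bridge*, and call the other edges *internal*.

For $0<\eta\le1/2$, define $P_\eta$ as follows. Nodes $a$ and $b$ contact each other with probability $\eta$. Each node divides all its remaining probability equally among the other nodes of its clique. This matrix is irreducible and aperiodic, so it satisfies our assumptions.

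*Theorem 2:* Let $\delta=\frac12\left(\frac1\ell+\frac1m\right)$ and $1-\delta<\epsilon<1$. If $\lambda_\eta$ denotes the value of $\lambda$ for $P_\eta$, then
$$\limsup_{\eta\to0}\ T_{\rm ave}(\epsilon,P_\eta)\,\log\lambda_\eta^{-1}\le\delta\log\epsilon^{-1}.$$

The idea is that a single use of the bridge, together with mixing inside the cliques, already brings the error below $\epsilon$. A similar separation of time scales is used in [Gup26] for a different question.

*Proof:* In each slot the bridge is used with probability $p=2\eta/n$. Write $\mathbf 1_S$ and $\mathbf 1_{S'}$ for the indicator vectors of the cliques, and set
$$u=\frac1{\sqrt{2\delta}}\left(\frac{\mathbf 1_S}{\ell}-\frac{\mathbf 1_{S'}}{m}\right),\qquad Q=uu^T.$$

**The eigenvalue.** The vector $u$ is a unit vector in $\mathbf 1^\perp$, and internal updates fix it. Also $u^TW_{ab}u=1-\frac12(u_a-u_b)^2=1-\delta$. Hence
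$$\lambda_\eta\ge u^TWu=1-p\delta,\qquad QW_{ab}Q=(1-\delta)Q.\tag{6}$$

**Mixing inside the cliques.** Let $B$ be a product of at least $s$ independent updates, each conditioned to be internal. We claim that every fixed $z\perp\mathbf 1$ with $\|z\|\le1$ satisfies
$$E\|(B-Q)z\|\le(1-n^{-2})^{s/2}.\tag{7}$$

Indeed, $(B-Q)z=Bw$ with $w=z-Qz$ and $\|w\|\le1$. The vector $w$ sums to zero on each clique, and internal updates preserve this property. Each internal edge is used with probability at least $n^{-2}$. So one update decreases the squared norm of any such $w$, in expectation, by at least
$$\frac1{2n^2}\sum_{\{i,j\}\text{ internal}}(w_i-w_j)^2=\frac1{2n^2}\Big(\ell\sum_{i\in S}w_i^2+m\sum_{i\in S'}w_i^2\Big)\ge\frac{\|w\|^2}{n^2}.$$
Iterating and applying the Cauchy–Schwarz inequality gives (7).

**One use of the bridge.** Fix $t>\log\epsilon^{-1}$, and put $k=\lceil t/p\rceil$ and $s=\lceil p^{-1/2}\rceil$. Take $p$ small enough that $k>2s$. Let $\tau$ be the first slot that uses the bridge. Let $F$ be the event that $s<\tau\le k-s$ and that the $s$ slots after $\tau$ are internal. Then
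$$\Pr(F^c)\le(1-p)^{k-s}+2sp.$$

Let $x(0)\perp\mathbf 1$ be a unit vector. Conditionally on $F$ and on the value of $\tau$, we have $x(\tau+s)=B'W_{ab}Bx(0)$, with both $B$ and $B'$ as in (7). Now
$$B'W_{ab}B=QW_{ab}Q+B'W_{ab}(B-Q)+(B'-Q)W_{ab}Q.$$
Since updates do not increase norms, (6) gives
$$\|x(k)\|\le1-\delta+\|(B-Q)x(0)\|+\|(B'-Q)W_{ab}Qx(0)\|.$$
By (7) and Markov's inequality,
$$q_k\le(1-p)^{k-s}+2sp+\frac{2(1-n^{-2})^{s/2}}{\epsilon-(1-\delta)}.$$

The right side does not depend on $x(0)$, and it tends to $e^{-t}<\epsilon$ as $p\to0$. Thus $T_{\rm ave}(\epsilon,P_\eta)\le k$ for all small $\eta$. By (6),
$$T_{\rm ave}(\epsilon,P_\eta)\log\lambda_\eta^{-1}\le\lceil t/p\rceil\log(1-p\delta)^{-1}\longrightarrow t\delta.$$
Letting $t$ decrease to $\log\epsilon^{-1}$ finishes the proof. ∎

**Implication.** For $\ell=2$ and $m=3$ we have $\delta=5/12<0.5$. So for every $7/12<\epsilon<1$, the lower bound in (2) fails on five nodes once $\eta$ is small. Rounding cannot repair this, because $\lambda_\eta\to1$.

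For $\epsilon$ near $1$, let $\ell=m$ be the largest integer strictly below $1/(1-\epsilon)$. Then $\delta\log\epsilon^{-1}\sim(1-\epsilon)^2$ as $\epsilon\to1$. So no positive constant in place of $0.5$ makes (2) valid for all $\epsilon$. Since also $\log(2\epsilon-\epsilon^2)^{-1}\sim(1-\epsilon)^2$, the numerator in (5) is asymptotically optimal in this limit.

## IV. CONCLUSION

The upper bound on the averaging time comes from the mean of $\|x(k)\|^2$, and the lower bound from the mean of $v^Tx(k)$. Using the latter directly shortens the proof. It also gives a lower bound valid for all $0<\epsilon<1$, whose dependence on $\epsilon$ is asymptotically optimal at both ends of that interval. The constant $0.5$ of [BGPS05] is valid for $\epsilon\le(3-\sqrt5)/2$ and invalid for $\epsilon>7/12$. We leave the values in between open.
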